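# The Price of Polynomial Time in Linear Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the benefit of optimal intervention a polynomial-time learner can obtain. The model is that of Varıcı et al. (2023): a linear structural equation model (SEM) on a known graph with $N$ nodes, two mechanisms per node, and $2^N$ arms. Benefit is measured from the mean reward of a design that intervenes on each node $j$ independently with probability $p_j$. The answer is governed by the *path propensity* $p_{\mathcal G}$, the smallest product of the $p_j$ along a directed path. If every $p_j\le 2/9$, then for every graph and arbitrary signed weights, an efficient algorithm collects a $p_{\mathcal G}/(1+p_{\mathcal G})$ fraction of the optimal benefit, up to $\tilde{\mathcal O}(\sqrt T)$ regret. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, this dependence on $p_{\mathcal G}$ is optimal up to an absolute constant. In particular, for a fixed common propensity $p\le2/9$ and causal depth $L$, the best approximation ratio is $\Theta(p^{-L})$, with no dependence on the size or degree of the graph. For the uniform distribution over the arms, the best ratio lies between $1+2^{L-2}$ and $1+(9/4)^{L+1}$ when $L\ge2$.

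## 1 Introduction

In a causal bandit, the arms are interventions on a causal system, and the structure of the system lets one experiment inform many others (Lattimore et al., 2016). Linear SEMs with soft interventions show how large the savings can be. Varıcı et al. (2023) give each of $N$ nodes an observational and an interventional mechanism. Although this creates $2^N$ arms, they obtain regret $\tilde{\mathcal O}(d^{L+1/2}\sqrt{NT})$, where $d$ is the maximum in-degree and $L$ is the length of the longest directed path. The number of arms disappears from the regret but remains in the running time, since both of their algorithms score every arm in every round.

**Literature review.** Later work on this model treats model fluctuations (Yan et al., 2024) and unknown graphs (Yan and Tajer, 2024). The latter also makes an individual arm cheap to score, which leaves the search over the arms. For other causal models, Sussex et al. (2024) give a scalable method under submodularity. That property fails for linear SEMs with signed weights.

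The mean reward is a polynomial of degree at most $L+1$ on the hypercube. Håstad and Venkatesh (2004) studied how well one can approximate the advantage of the best assignment over a random one for such polynomials. Bilinear forms admit a constant ratio (Alon and Naor, 2006). From degree three on, the general guarantees grow polynomially with the size of the instance (Håstad and Venkatesh, 2004; Khot and Naor, 2008). Håstad and Venkatesh also rule out a constant ratio there, unless $\mathsf{NP}$ has quasi-polynomial algorithms.

Products of matrices separated by binary switches also arise in bounding the Lipschitz constants of neural networks. Our relaxation uses the quadratic constraints of that literature (Fazlyab et al., 2019). Wang et al. (2022) prove a constant ratio for one hidden layer and formulate the relaxation for deeper networks. Their objective is a norm, whereas ours is one-sided. We know of no earlier size-independent guarantee for the one-sided problem at general depth.

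**Motivation for a randomized baseline.** Rewards can have either sign, so an approximation guarantee needs a reference level. The observational arm cannot serve as one. Already at $L=2$, it is NP-hard to decide whether any intervention improves on it (Section 5). We instead use the mean reward of a Bernoulli design, the experiment one can run without knowing anything about the system.

**Contributions.** The question we address is: **what fraction of the gap between a randomized design and the best intervention can be gained in polynomial time?**

- For designs with all $p_j\le2/9$, the LinSEM-SDP algorithm attains the ratio $1+1/p_{\mathcal G}$ with $\tilde{\mathcal O}(\sqrt T)$ regret (Theorems 1 and 3). It matches an oracle that plays the optimal arm in a $p_{\mathcal G}/(1+p_{\mathcal G})$ fraction of the rounds and follows the design otherwise. The design itself draws any given arm with probability exponentially small in $N$.
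- For a common propensity $p\le1/2$, it attains the ratio $1+(9/(8p))^{L+1}$ (Theorems 2 and 3).
- Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner guarantees a ratio below $1+2/(81p_{\mathcal G})$ (Theorem 4). In particular, efficient learning with ordinary regret is impossible for every $L\ge2$.

**Key technical challenges.** The first challenge is that a large deviation from the baseline may have the wrong sign, and it cannot always be reversed. For example, $1-\prod_{j=0}^{L}(1+\sigma_j)$ has mean $0$, maximum $1$, and minimum $1-2^{L+1}$ over the signs $\sigma_j$. The second is that the reward contains interactions of all orders, which can cancel one another. A rounding that shrinks different interactions by different factors can therefore destroy the objective. We round a semidefinite program along a Poisson process that shrinks all of them by *exactly* the same factor. The third is that any constant loss per node would change the base of the exponential. To avoid such a loss, we adapt an idea that Regev and Toner (2009) used to simulate quantum correlations.

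**Organization.** Section 2 gives the model. Section 3 develops the relaxation and its rounding for known weights. Section 4 presents the learning algorithm and its regret, and Section 5 gives the lower bound. The appendices contain two deferred proofs and an extension to several mechanisms per node.

## 2 Problem Setup

**Notations.** We write $[N]=\{1,\dots,N\}$. The $j$-th column of a matrix $\mathbf B$ is $[\mathbf B]_j$, and its entries are $B_{ij}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|z\|_{\mathbf V}^2=z^\top\mathbf Vz$.

**Graphical model.** Let $\mathcal G$ be a known directed acyclic graph on $[N]$ with in-degrees at most $d$. The *level* of a node is the number of edges in the longest directed path ending at it, and $L$ is the largest level. A constant $X_0=1$ carries the intercepts. We write $\mathrm{Pa}(j)$ for the parents of $j$ in $\mathcal G$ and set $\overline{\mathrm{Pa}}(j)=\mathrm{Pa}(j)\cup\{0\}$.

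**Soft intervention model.** There are two unknown weight matrices $\mathbf B$ and $\mathbf B^*$, whose $j$-th columns vanish outside $\overline{\mathrm{Pa}}(j)$. An arm is a vector $a\in\{0,1\}^N$. It selects the columns $[\mathbf B_a]_j=(1-a_j)[\mathbf B]_j+a_j[\mathbf B^*]_j$ and generates $X=(X_0,\dots,X_N)$ by

$$X_j=\langle[\mathbf B_a]_j,X\rangle+\epsilon_j,\qquad j\in[N].$$

The noise terms are centered and 1-sub-Gaussian. They are independent across nodes and rounds, and their laws do not depend on the round or the arm. We keep the regularity conditions of Varıcı et al. (2023).

**Assumption 1.** All columns of $\mathbf B$ and $\mathbf B^*$ have norm at most a known $m_B$, and $\|X\|\le m$ under every arm. For every $j$ and $a$, the second-moment matrix of $X_{\overline{\mathrm{Pa}}(j)}$ has smallest eigenvalue at least $\kappa>0$.

**Causal bandit model.** In round $t$, the learner plays $a(t)$, observes $X(t)$, and receives $X_N(t)$. Let $x_k(a)$ be the mean of $X_k$ under $a$. Put $\mu_a=x_N(a)$ and $\mu^*=\max_a\mu_a$.

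A *design* draws the $a_j$ independently, with $\mathbb P(a_j=1)=p_j\in(0,1)$. Exchanging the two mechanisms of a node if necessary, we assume $p_j\le1/2$. Let $\bar x_k$ be the mean of $x_k(a)$ under the design, and put $\bar\mu=\bar x_N$ and $p_{\min}=\min_jp_j$. The *path propensity* is

$$p_{\mathcal G}=\min_{\text{directed paths }\mathcal P\text{ of }\mathcal G}\ \prod_{j\in\mathcal P}p_j .$$

Following the use of approximation regret in online learning (Kakade et al., 2009), for $\alpha\ge1$ we define

$$R_\alpha(T)=T\Big(\bar\mu+\frac{\mu^*-\bar\mu}{\alpha}\Big)-\mathbb E\sum_{t=1}^T\mu_{a(t)} .$$

Thus $R_1$ is the ordinary regret. For fixed $L$ and $p_{\min}$, a learner *efficiently attains ratio* $\alpha$ if it runs in expected polynomial time and, for some constant $c>0$,

$$R_\alpha(T)\le\mathrm{poly}(N,m,m_B,1/\kappa)\,T^{1-c}.$$

As usual for semidefinite rounding, we describe algorithms in exact arithmetic. Solving the programs to polynomially many bits changes the guarantees by an exponentially small additive term.

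## 3 Planning Methodology

In this section the weights are known, and Assumption 1 is not needed.

**Reward modeling.** Under any arm, the mean of node $j$ satisfies one of its two structural equations. Hence the product of the two residuals is zero. Replacing the means by vectors $y_0,\dots,y_N\in\mathbb R^{N+1}$ gives the relaxation

$$
\begin{aligned}
\text{maximize}\quad&\langle y_0,y_N\rangle\\
\text{subject to}\quad&\|y_0\|=1,\qquad\Big\langle y_j-\sum_iB_{ij}y_i,\ y_j-\sum_iB^*_{ij}y_i\Big\rangle\le0\quad(j\in[N]).
\end{aligned}\tag{1}
$$

This is a semidefinite program in the Gram matrix of the $y_j$. Each arm gives the feasible point $y_j=x_j(a)y_0$, so the value of (1) is at least $\mu^*$.

A *chain* is a sequence $\gamma=(j_1,\dots,j_r)$ of nodes of $\mathcal G$, possibly empty, in which each node is a proper ancestor of the next. Write $\sigma_j=2a_j-1$.

**Lemma 1.** There are coefficients $c_k(\gamma)$, depending only on the weights, such that

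$$x_k(a)=\sum_\gamma c_k(\gamma)\prod_{j\in\gamma}\sigma_j .\tag{2}$$

From any feasible point of (1), one can compute unit vectors $u_0=y_0,u_1,\dots,u_N,v_1,\dots,v_N$ such that

$$\langle y_0,y_k\rangle=\sum_\gamma c_k(\gamma)\,w(\gamma),\tag{3}$$

where $w(\emptyset)=1$ and

$$w(j_1,\dots,j_r)=\langle u_0,v_{j_1}\rangle\langle u_{j_1},v_{j_2}\rangle\cdots\langle u_{j_{r-1}},v_{j_r}\rangle\langle u_{j_r},u_0\rangle .$$

*Proof.* Let $\mathbf M=(\mathbf B+\mathbf B^*)/2$ and $\mathbf\Delta=(\mathbf B^*-\mathbf B)/2$. Set

$$g_j=y_j-\sum_iM_{ij}y_i,\qquad z_j=\sum_i\Delta_{ij}y_i .$$

The $j$-th constraint says $\|g_j\|\le\|z_j\|$. We can therefore choose unit vectors with $g_j=\|g_j\|u_j$ and $\langle v_j,z_j\rangle=\|g_j\|$. Then

$$y_j=\sum_i\big(M_{ij}I+\Delta_{ij}u_jv_j^\top\big)y_i,\qquad\text{while}\qquad x_j(a)=\sum_i\big(M_{ij}+\Delta_{ij}\sigma_j\big)x_i(a).$$

Unroll both recursions over the directed paths from $0$ to $k$ and multiply out. In each term, the nodes that contribute a $\Delta$ factor form a chain, and the scalar coefficient is the same in the two expansions. The second expansion is (2). The inner product of the first with $u_0$ is (3). ∎

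The algorithm never computes the coefficients $c_k(\gamma)$.

**Rounding with sign processes.** We want a random arm whose moments along chains are a fixed mixture of the design's moments and the numbers $w(\gamma)$. The following object produces one.

**Definition 1.** Assign to each node an interval $(s_j^-,s_j^+]\subseteq(0,D]$, with $s_i^+\le s_j^-$ whenever $i\in\mathrm{Pa}(j)$. Let $s$ range over $0$, $D$, and the endpoints of these intervals. A *sign process of length $D$* consists of

- $\sigma$-fields $\mathcal F_s$ that decrease as $s$ increases,
- $\mathcal F_s$-measurable signs $f_0(s),\dots,f_N(s)\in\{-1,1\}$, and
- $\mathcal F_{s_j^-}$-measurable numbers $h_j\in[0,1]$,

such that, for all $i\in\{0,\dots,N\}$, $j\in[N]$, and $s\le s'$,

$$\mathbb E f_i(D)=\langle u_i,u_0\rangle,\tag{4}$$

$$\mathbb E[f_i(s)\mid\mathcal F_{s'}]=e^{s-s'}f_i(s'),\tag{5}$$

$$\mathbb E[h_j\mid\mathcal F_{s_j^+}]=p_j,\tag{6}$$

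$$\mathbb E\big[f_i(s_j^-)(2h_j-1)\mid\mathcal F_{s_j^+}\big]=e^{s_j^--s_j^+}\langle u_i,v_j\rangle f_j(s_j^+).\tag{7}$$

The same exponential factor appears in (5) and (7). A chain therefore pays the same for an interval whether or not it uses a node there.

**Lemma 2.** Sample a sign process of length $D$ repeatedly until $f_0(0)=1$. Then draw $a_j\sim\mathrm{Bernoulli}(h_j)$ independently. This takes at most two trials in expectation. With $\alpha=1+e^D$, the law $Q$ of the resulting arm satisfies

$$\mathbb E_Q\,x_k(a)=\Big(1-\frac1\alpha\Big)\bar x_k+\frac1\alpha\langle y_0,y_k\rangle\qquad\text{for all }k,\tag{8}$$

$$\min\{Q(a_j=0),\,Q(a_j=1)\}\ge p_j/2\qquad\text{for all }j.\tag{9}$$

*Proof.* First draw $a$ without conditioning on $f_0(0)$. Fix a chain $\gamma=(j_1,\dots,j_r)$. In the expectations below, each $\sigma_j$ can be replaced by $2h_j-1$. The intervals of the chain are disjoint and ordered, so $h_{j_2},\dots,h_{j_r}$ are $\mathcal F_{s_{j_1}^+}$-measurable. Repeated use of (6) gives

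$$\mathbb E\prod_{j\in\gamma}\sigma_j=\prod_{j\in\gamma}(2p_j-1).$$

Next, apply (5) from $0$ to $s_{j_1}^-$ and then apply (7):

$$\mathbb E\Big[f_0(0)\prod_{n=1}^r\sigma_{j_n}\Big]=e^{-s_{j_1}^+}\langle u_0,v_{j_1}\rangle\,\mathbb E\Big[f_{j_1}(s_{j_1}^+)\prod_{n=2}^r\sigma_{j_n}\Big].$$

Continue along the chain, and finish with (5) and (4). The result is

$$\mathbb E\Big[f_0(0)\prod_{j\in\gamma}\sigma_j\Big]=e^{-D}w(\gamma).$$

The indicator of acceptance is $(1+f_0(0))/2$. The empty chain shows that its mean is $(1+e^{-D})/2\ge1/2$. Consequently,

$$\mathbb E_Q\prod_{j\in\gamma}\sigma_j=\Big(1-\frac1\alpha\Big)\prod_{j\in\gamma}(2p_j-1)+\frac1\alpha w(\gamma).$$

Multiplying by $c_k(\gamma)$ and summing gives (8). Since $|w(j)|\le1$, the chain $(j)$ shows that the law of $a_j$ is a mixture giving weight $1-1/\alpha\ge1/2$ to $\mathrm{Bernoulli}(p_j)$. This gives (9). ∎

It remains to build short sign processes. The main ingredient is a family of events on each of which random signs reproduce inner products with no loss.

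**Lemma 3.** Let $\omega=(2-\sqrt2)/4>1/7$. For any finite set $\mathcal U$ of unit vectors, one can sample in polynomial time signs $\xi(u)$ and events $\mathcal E(v)$ such that, for all $u,v\in\mathcal U$,

$$\mathbb E\,\xi(u)=0,\qquad\mathbb P(\mathcal E(v))=\omega,\qquad\mathbb E[\xi(u)\mid\mathcal E(v)]=\langle u,v\rangle .$$

*Proof.* See Appendix A. ∎

With $1/8$ in place of $\omega$, Lemma 3 follows from the two-bit protocol of Regev and Toner (2009) by guessing the message and the sender's output. Appendix A applies their series-inversion method to a different kernel.

**Theorem 1.** Suppose that $p_j\le2/9$ for all $j$. From any feasible point of (1), one can sample in expected polynomial time an arm satisfying (8) and (9) with

$$\alpha=1+1/p_{\mathcal G}.$$

In particular, an optimal point gives $\mathbb E_Q\mu_a-\bar\mu\ge(\mu^*-\bar\mu)/\alpha$.

*Proof.* In topological order, set

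$$s_j^-=\max_{i\in\mathrm{Pa}(j)}s_i^+,\qquad s_j^+=s_j^-+\log(1/p_j),$$

where an empty maximum is $0$. Then $D=\max_js_j^+=\log(1/p_{\mathcal G})$. By Lemma 2, it suffices to construct a sign process on these intervals.

Draw independent terminal signs $f_i(D)$ with the means in (4). Independently, draw a rate-one Poisson process on $(0,D]$. Mark each point $z$ with an independent copy $(\xi_z,\mathcal E_z)$ from Lemma 3, applied to the vectors $u_i$ and $\pm v_j$. Let $\mathcal F_s$ be generated by the terminal signs and the marked points in $(s,D]$.

If $z$ is the first point in $(s,D]$, set $f_i(s)=\xi_z(u_i)$. If there is no such point, set $f_i(s)=f_i(D)$. Finally, define

$$
h_j=\begin{cases}
\dfrac12,&\text{if }(s_j^-,s_j^+]\text{ contains no point},\\[2mm]
\dfrac{p_j}{2\omega(1-p_j)}\,\mathbb 1\big\{\mathcal E_z\big(f_j(s_j^+)\,v_j\big)\big\},&\text{if }z\text{ is its first point}.
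\end{cases}
$$

Since $p_j\le2/9$, the coefficient in the second case is at most $1/(7\omega)<1$. Hence $h_j\in[0,1]$.

The marked points in $(s,s']$ are independent of $\mathcal F_{s'}$. With probability $e^{s-s'}$ there are none, and then $f_i(s)=f_i(s')$. Otherwise $f_i(s)$ comes from a fresh mark and has mean zero. This proves (5).

The interval of node $j$ is empty with probability $p_j$. Therefore

$$\mathbb E[h_j\mid\mathcal F_{s_j^+}]=\frac{p_j}2+(1-p_j)\frac{p_j}{2\omega(1-p_j)}\,\omega=p_j,$$

which is (6). When the interval is not empty, $f_i(s_j^-)$ and $h_j$ use the same mark. Lemma 3 then gives

$$\mathbb E[f_i(s_j^-)h_j\mid\mathcal F_{s_j^+}]=\frac{p_j}2f_i(s_j^+)+\frac{p_j}2\langle u_i,v_j\rangle f_j(s_j^+).$$

Doubling this and subtracting (5) gives (7). ∎

Dense designs, including the uniform distribution over the arms, need a different process. Instead of keeping or discarding the old signs, it uses them to bias the new ones.

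**Theorem 2.** Suppose that $p_j=p\le1/2$ for all $j$. Then the conclusions of Theorem 1 hold with

$$\alpha=1+\Big(\frac9{8p}\Big)^{L+1}.$$

*Proof.* Let $\theta=2\pi/9$, so that $\sinh\theta<0.757<0.766<\cos\theta$. Following Krivine (1979), consider the vectors

$$\bigoplus_{n\ge0}\sqrt{\tfrac{\theta^{2n+1}}{(2n+1)!}}\;u_i^{\otimes(2n+1)}\qquad\text{and}\qquad\bigoplus_{n\ge0}(-1)^n\sqrt{\tfrac{\theta^{2n+1}}{(2n+1)!}}\;v_j^{\otimes(2n+1)} .$$

Their Gram matrix has entries $\sinh(\theta\langle\cdot,\cdot\rangle)$ within each family and $\sin(\theta\langle u_i,v_j\rangle)$ across the families. Divide it by $\cos\theta$ and raise its diagonal to one. The result is the covariance matrix of standard Gaussians $G_i,G_j'$ with

$$\mathbb E[G_iG_j']=\sin(\theta\langle u_i,v_j\rangle)/\cos\theta .$$

Let $\tau=\log(9/(8p))$. Give each node of level $\ell$ the interval $(\ell\tau,(\ell+1)\tau]$, so that $D=(L+1)\tau$. Draw terminal signs as before, and treat the levels from last to first with fresh randomness for each. Let $\mathcal F_s$ record everything drawn for positions after $s$, including the terminal signs. For the level with interval $(s,s']$, there are two cases.

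- With probability $1-2p$, set $h_j=0$ on this level and let the $f_i(s)$ be fair signs.
- With probability $2p$, draw $(G_i,G'_j)$ and an independent standard Gaussian $Z$. For all $i$, and all $j$ on this level, set

$$f_i(s)=\operatorname{sgn}\big(G_i\cos\theta+f_i(s')|Z|\sin\theta\big),\qquad 2h_j-1=f_j(s')\operatorname{sgn}G_j' .$$

In the second case $h_j$ has conditional mean $1/2$, which proves (6). The first case contributes zero to (5) and (7). So condition on $\mathcal F_{s'}$ and on the second case. The mean of $f_i(s)$ is

$$f_i(s')\,\mathbb P\big(|G_i|<|Z|\tan\theta\big)=\frac{2\theta}\pi f_i(s')=\frac49f_i(s').$$

Negating $(G_i,G'_j)$ shows that $\mathbb E[\operatorname{sgn}(G_i\cos\theta+z)\operatorname{sgn}G_j']$ is even in $z$. We may therefore replace $f_i(s')|Z|$ by $Z$ when computing the mean of $f_i(s)\operatorname{sgn}G'_j$. The standard Gaussians $G_i\cos\theta+Z\sin\theta$ and $G'_j$ have correlation $\sin(\theta\langle u_i,v_j\rangle)$. By the arcsine formula, this mean is

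$$\frac2\pi\arcsin\big(\sin(\theta\langle u_i,v_j\rangle)\big)=\frac49\langle u_i,v_j\rangle .$$

Since $2p\cdot\frac49=e^{-\tau}$, this proves (7) and, by iteration over the levels, (5). Lemma 2 completes the proof. ∎

**Remark 1.** Identity (8) holds for all nodes at once. Thus any linear constraints on the node means that the design satisfies can be added to (1), and the rounded arm will satisfy them in expectation. The same ratio then holds against the best feasible distribution over arms, because mixtures of arms also give feasible Gram matrices.

## 4 LinSEM-SDP Algorithm

By (9), the rounding plays every mechanism with probability at least $p_{\min}/2$, whatever weights it is given. The learner can therefore act on its current estimates, with no optimism and no separate exploration phase.

**Algorithm details.** For $j\in[N]$ and $b\in\{0,1\}$, let

$$\mathbf V_{j,b}(n)=I+\sum_{t\le n:\,a_j(t)=b}X_{\overline{\mathrm{Pa}}(j)}(t)X_{\overline{\mathrm{Pa}}(j)}(t)^\top .$$

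> **Algorithm 1: LinSEM-SDP.** In round $n+1$:
>
> 1. Estimate the column of mechanism $b$ at node $j$ by $\mathbf V_{j,b}(n)^{-1}\sum_{t\le n:\,a_j(t)=b}X_{\overline{\mathrm{Pa}}(j)}(t)X_j(t)$. Project it onto the ball of radius $m_B$.
> 2. Solve (1) with the estimated weights.
> 3. Round the solution by Theorem 1 or Theorem 2. Play the resulting arm and observe $X(n+1)$.

The node-wise regressions are those of Varıcı et al. (2023). The degree of the polynomial bounding the running time does not depend on $L$.

**Regret analysis.** We use two published concentration bounds.

1. *Abbasi-Yadkori et al. (2011, Theorem 2).* Consider ridge regression with unit regularizer, predictable covariates, conditionally 1-sub-Gaussian noise, and a parameter of norm at most $m_B$. With probability at least $1-\delta$, for all $n$, the estimation error has $\mathbf V(n)$-norm at most $m_B+\sqrt{2\log(1/\delta)+\log\det\mathbf V(n)}$.
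2. *Tropp (2011, Theorem 1.2).* Let $\mathbf Y_n$ be a symmetric $k\times k$ matrix martingale that starts at zero and has increments of norm at most $R$. Then $\mathbb P(\lambda_{\max}(\mathbf Y_n)\ge z)\le k\exp\big(-z^2/(2nR^2+2Rz/3)\big)$.

**Theorem 3.** Let the design and $\alpha$ be as in Theorem 1 or Theorem 2. Under Assumption 1, LinSEM-SDP satisfies

$$R_\alpha(T)\le8mS\beta\sqrt{\frac T{p_{\min}\kappa}}+2m(n_0+3),$$

where

$$S=\sum_{\ell=0}^L(m_B\sqrt d)^\ell,\qquad\beta=m_B+\sqrt{2\log(2NT)+(d+1)\log(1+m^2T)},$$

$$n_0=\frac{40m^4}{(p_{\min}\kappa)^2}\log\big(2N(d+1)T^2\big).$$

*Proof.* Let hats denote quantities computed from the estimates used in round $n+1$, and put $\delta_n=\max_a|\hat\mu_a-\mu_a|$. Apply (8) to the estimated model and then return to the true means. Given the past, the expected reward of this round is at least

$$\Big(1-\frac1\alpha\Big)\bar\mu+\frac1\alpha\mu^*-2\delta_n .$$

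The conditional regret of the round is thus at most $\min\{2\delta_n,2m\}$.

*Bounding the Gram matrices.* Let $\nu=p_{\min}\kappa/2\le m^2$. By (9) and Assumption 1, each increment of $\mathbf V_{j,b}$ has conditional mean at least $\nu I$. The conditional mean minus the increment has norm at most $m^2$. Tropp's bound with $z=n\nu/2$ gives

$$\mathbb P\big(\lambda_{\min}(\mathbf V_{j,b}(n))<n\nu/2\big)\le(d+1)\exp\big(-n\nu^2/(10m^4)\big).$$

By a union bound, with probability at least $1-1/T$ none of these events occurs for $n_0\le n\le T$.

*Bounding the columns.* The noise $\epsilon_j(t)$ is independent of the past, the arm, and the current parents of $j$. Apply the regression bound to the $2N$ columns with $\delta=1/(2NT)$. Together with the previous step, it shows that with probability at least $1-2/T$, every column has Euclidean error at most

$$\varepsilon_n=2\beta/\sqrt{np_{\min}\kappa}\qquad(n_0\le n\le T).$$

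Projection does not increase this error.

*Bounding the means.* For a fixed arm,

$$\hat x_j-x_j=\langle[\hat{\mathbf B}_a]_j,\hat x-x\rangle+\langle[\hat{\mathbf B}_a]_j-[\mathbf B_a]_j,x\rangle .$$

Here $\hat x_0=x_0$ and $\|x\|\le m$. Let $E_\ell$ be the largest absolute error on levels up to $\ell$, with $E_{-1}=0$. Then $E_\ell\le m_B\sqrt d\,E_{\ell-1}+m\varepsilon_n$, and so $\delta_n\le mS\varepsilon_n$.

Summing $2\delta_n$ over $n\ge n_0$ gives the first term of the bound. The earlier rounds cost at most $2m(n_0+1)$, and the failure event costs at most $4m$. ∎

## 5 Lower Bounds

We next show that the path propensity cannot be removed from the ratio. The obstruction is computational, and it remains when the learner is told the weights.

**A class of graphs.** Fix $L\ge2$ and $q_0,\dots,q_L\in(0,1/2]$. Consider graphs of depth $L$ in which every node of level $\ell$ has propensity $q_\ell$. For these graphs, $p_{\mathcal G}=q_0\cdots q_L$.

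**Theorem 4.** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no learner efficiently attains on this class a ratio

$$\alpha<1+\frac{q_0q_1}{2p_{\mathcal G}} .$$

*Sketch of the proof.* The first two levels compute a bilinear form $W$ that has mean zero under the design and whose maximum is hard to approximate. The remaining levels form a path, which passes $W-1$ to the reward only when all of its nodes are intervened. The design seldom opens this path, so $\bar\mu$ is only slightly negative. Even a small fraction of the optimal benefit then requires a positive reward, and hence a solution of the hard problem. The full proof is in Appendix B.

Taking $q_0=q_1=2/9$ shows that the ratio $1+1/p_{\mathcal G}$ cannot be improved, as a function of $p_{\mathcal G}$, by more than the factor $81/2$. For a common propensity, Theorems 3 and 4 give the following.

**Corollary 1.** Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $\alpha^*(p,L)$ be the infimum of the ratios that can be efficiently attained on all graphs of depth $L\ge2$ with common propensity $p$. Then

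$$1+\tfrac12\,p^{-(L-1)}\ \le\ \alpha^*(p,L)\ \le\ \begin{cases}1+p^{-(L+1)},&p\le2/9,\\[1mm]1+\big(\tfrac9{8p}\big)^{L+1},&p\le1/2.\end{cases}$$

In particular, $\alpha^*(p,L)=\Theta(p^{-L})$ for each fixed $p\le2/9$, and

$$1+2^{L-2}\le\alpha^*(1/2,L)\le1+(9/4)^{L+1}.$$

**Remark 2.** Theorem 4 includes $\alpha=1$. Under the same complexity assumption, no polynomial-time algorithm can match the regret guarantee of the LinSEM-UCB algorithm of Varıcı et al. (2023), even at $L=2$.

## 6 Discussion

**Background.** The statistical theory of linear causal bandits shows that, at fixed depth, exponentially many arms can be learned from polynomially many samples. It does not say whether a good arm can then be found.

**Contributions.** We have shown that an optimal arm cannot be found efficiently in general, but a fixed fraction of its benefit can be obtained at any width and degree. For designs with propensities at most $2/9$, the best worst-case fraction is the path propensity, up to an absolute constant. The rounding that achieves it also supplies all the exploration that the learner needs.

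**Future directions.** For $2/9<p\le1/2$, we have not determined the base of the exponential in $L$. For the uniform design it lies in $[2,9/4]$. For a common $p\le2/9$, the two bounds differ by a factor of at most $2/p^2$, which does not grow with $L$ but leaves the exact dependence on $p$ open. The lower bound is a worst case over graphs, and particular graph families may be much easier. Finally, we have not optimized the factor multiplying $\sqrt T$.

## Appendix A. Proof of Lemma 3

Let $(G,G')$ be standard Gaussians with correlation $\rho$. Let $R\ge0$ be independent of them, with $\mathbb P(R>r)=e^{-r^2/2}$. Define

$$H(\rho)=\mathbb E\big[\operatorname{sgn}(G)\,\mathbb 1\{G'>R\}\big].$$

This function is odd and continuous on $[-1,1]$, and

$$H(1)=\mathbb P(G'>R)=\int_0^\infty\frac{e^{-g^2/2}}{\sqrt{2\pi}}\big(1-e^{-g^2/2}\big)\,dg=\omega .$$

**Step 1: The series of $H$.** We have $H(\rho)=2\mathbb P(G>0,G'>R)-\omega$. The derivative of a bivariate normal orthant probability with respect to $\rho$ is the density at its corner. Since $R^2/2$ is a standard exponential variable, for $|\rho|<1$ we get

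$$H'(\rho)=\frac1{\pi\sqrt{1-\rho^2}}\;\mathbb E\exp\Big(-\frac{R^2}{2(1-\rho^2)}\Big)=\frac{\sqrt{1-\rho^2}}{\pi(2-\rho^2)}>0 .$$

Write $\sqrt{1-z}=1-\sum_{i\ge1}b_iz^i$, where $b_1=1/2$ and all $b_i>0$. For $n\ge1$, the coefficient of $z^n$ in $\sqrt{1-z}/(1-z/2)$ is

$$2^{-n}\Big(1-\sum_{i=1}^n2^ib_i\Big)\le0 .$$

Hence

$$H(\rho)/\omega=\eta_1\rho-\sum_{n\ge3\text{ odd}}\eta_n\rho^n,\qquad\eta_1>0,\quad\eta_n\ge0 .$$

Letting $\rho\uparrow1$ gives $\eta_1-\sum_{n\ge3}\eta_n=1$. The series therefore converges absolutely on $[-1,1]$.

**Step 2: Inversion.** Let $\psi:[-1,1]\to[-1,1]$ be the inverse of $H/\omega$. Define $\psi_0=0$ and

$$\psi_{k+1}(z)=\frac1{\eta_1}\Big(z+\sum_{n\ge3\text{ odd}}\eta_n\psi_k(z)^n\Big).$$

By induction, each $\psi_k$ is an odd power series with nonnegative coefficients, and $\psi_k(1)\le1$. For $z\in[0,1]$, the sequence $\psi_k(z)$ is nondecreasing, and its limit $\rho$ solves $H(\rho)/\omega=z$. By oddness, $\psi_k\to\psi$ on all of $[-1,1]$.

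By the Schur product theorem, each matrix $(\psi_k(\langle u,v\rangle))_{u,v\in\mathcal U}$ is positive semidefinite. So is their limit $(\psi(\langle u,v\rangle))_{u,v\in\mathcal U}$, whose diagonal entries equal $\psi(1)=1$.

**Step 3: Sampling.** Draw centered Gaussians $(G_u)_{u\in\mathcal U}$ with this covariance matrix, and one independent $R$. Set $\xi(u)=\operatorname{sgn}G_u$ and $\mathcal E(v)=\{G_v>R\}$. The first two claims are immediate. For the third,

$$\mathbb E\big[\xi(u)\mathbb 1\{\mathcal E(v)\}\big]=H\big(\psi(\langle u,v\rangle)\big)=\omega\langle u,v\rangle .\qquad∎$$

## Appendix B. Proof of Theorem 4

For an $n\times n$ matrix $\mathbf A$, let $\|\mathbf A\|_{\infty\to1}=\max_{z,z'\in[-1,1]^n}z^\top\mathbf Az'$. Briët et al. (2017, Theorem 1.3 of the arXiv version) prove that it is NP-hard to approximate the $\ell_2\to\ell_1$ norm of a real matrix $\mathbf F$ within any factor smaller than $\sqrt{\pi/2}$. We have $\|\mathbf F\mathbf F^\top\|_{\infty\to1}=\|\mathbf F\|_{2\to1}^2$ and $3/2<\pi/2$. Hence a bounded-error polynomial-time algorithm that distinguishes

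$$\text{YES: }\|\mathbf A\|_{\infty\to1}\ge3/2\qquad\text{from}\qquad\text{NO: }\|\mathbf A\|_{\infty\to1}\le1$$

would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. We may assume $|A_{ki}|\le1$, since a larger entry excludes NO.

**The instance.** For $i,k\in[n]$, place nodes $U_i^\pm$ on level $0$ and nodes $V_k^\pm$ on level $1$. Place one node $Z_\ell$ on each level $\ell=2,\dots,L$, with $Z_L$ as the reward. Consecutive levels are fully connected, and $N=4n+L-1$. Take $\mathbf B=0$. Apart from the noise, the interventional mechanisms are

$$U_i^\pm=1,\qquad V_k^\pm=\sum_iA_{ki}(U_i^+-U_i^-),\qquad Z_2=\sum_k(V_k^+-V_k^-)-1,\qquad Z_\ell=Z_{\ell-1}\ \ (\ell\ge3).$$

Consequently,

$$\mu_a=\big(W(a)-1\big)\prod_{\ell=2}^La_{Z_\ell},\qquad W(a)=\sum_{k,i}A_{ki}\big(a_{V_k^+}-a_{V_k^-}\big)\big(a_{U_i^+}-a_{U_i^-}\big).$$

The maximum of $W$ is $\|\mathbf A\|_{\infty\to1}\le n^2$, and its mean under the design is zero. Thus $\bar\mu=-r$, where

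$$r=q_2\cdots q_L=\frac{p_{\mathcal G}}{q_0q_1}.$$

The observational arm has mean reward zero. In a NO instance every arm has $\mu_a\le0$, and in a YES instance $\mu^*\ge1/2$.

**Assumption 1.** Let the noise terms be independent fair signs, and take $m_B=\sqrt{2n+1}$. With $\epsilon_0=1$, we have $X=(I-\mathbf B_a^\top)^{-1}\epsilon$ and $\mathbb E[\epsilon\epsilon^\top]=I$. Also, $\|\mathbf B_a\|\le m_B\sqrt N$ and $\mathbf B_a^{L+2}=0$. The assumption therefore holds with

$$m=\sqrt{N+1}\sum_{\ell=0}^{L+1}(m_B\sqrt N)^\ell,\qquad\kappa=(1+m_B\sqrt N)^{-2}.$$

For fixed $L$, the quantities $m$, $m_B$, and $1/\kappa$ are polynomial in $n$.

**The reduction.** Suppose that a learner efficiently attains a ratio $\alpha<1+1/(2r)$. Then

$$\zeta=-r+\frac{1/2+r}\alpha$$

is a positive constant. Choose $T$ polynomial in $n$ so that the learner's regret bound is at most $\zeta T/2$. Simulate the bandit for $T$ rounds, and answer YES if some played arm has $\mu_a>0$. This condition can be checked exactly from $\mathbf A$.

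The procedure never accepts a NO instance. On a YES instance,

$$\frac1T\,\mathbb E\sum_{t=1}^T\mu_{a(t)}\ge\zeta-\frac{R_\alpha(T)}T\ge\frac\zeta2 .$$

All mean rewards are at most $n^2$, so the procedure accepts with probability at least $\zeta/(2n^2)$. Repeating it $\mathcal O(n^2/\zeta)$ times distinguishes the two cases with bounded error. ∎

## Appendix C. Extension to Several Interventional Mechanisms

Suppose that node $j$ has interventional columns $[\mathbf B^{(k)}]_j$ for $k=1,\dots,K_j$. The design selects mechanism $k$ with probability $p_{jk}>0$, where $\sum_kp_{jk}\le1/8$. Define $p_{\mathcal G}$ from $p_j=\min_kp_{jk}$. We show that the planning ratio $1+1/p_{\mathcal G}$ still holds.

Replace the constraint at node $j$ in (1) by

$$y_j=\sum_iB_{ij}y_i+\sum_kg_{jk},\qquad\|g_{jk}\|\le\|z_{jk}\|,\qquad z_{jk}=\sum_i\big(B_{ij}^{(k)}-B_{ij}\big)y_i .$$

Every arm is feasible. Write $g_{jk}=u_{jk}\langle v_{jk},z_{jk}\rangle$ with unit vectors $u_{jk}$ and $v_{jk}$. The expansion in Lemma 1 then holds for chains whose nodes are labeled by mechanisms, with $\mathbb 1\{a_j=k\}$ in place of $\sigma_j$.

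Use the Poisson process of Theorem 1, with a sign $f_{jk}(s)$ for each $u_{jk}$. If the interval of $j$ is empty, set $h_{jk}=0$. If $z$ is its first point, set

$$h_{jk}=\frac1{1-p_j}\Big(\frac{p_j}\omega\,\mathbb 1\big\{\mathcal E_z\big(f_{jk}(s_j^+)v_{jk}\big)\big\}+p_{jk}-p_j\Big).$$

Then

$$\sum_kh_{jk}\le\frac{\sum_kp_{jk}}{\omega(1-p_j)}\le\frac1{7\omega}<1,$$

so node $j$ can select mechanism $k$ with probability $h_{jk}$. By Lemma 3, $h_{jk}$ has conditional mean $p_{jk}$, and (7) holds with $h_{jk}$, $v_{jk}$, and $f_{jk}$ in place of $2h_j-1$, $v_j$, and $f_j$. The chain computation in Lemma 2 now gives (8) with $\alpha=1+1/p_{\mathcal G}$. ∎
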